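\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal O}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\dist}{dist}

\title{On the role of block depth in the space-time expressivity of ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden states of a residual network (ResNet) can follow the solutions of an ordinary differential equation (ODE) uniformly in space and time. We ask whether, for this task, depth inside the residual blocks can be replaced by a larger number of blocks, and we show that it cannot. For right hand sides with $s$ bounded spatial derivatives in dimension $d\ge3s$, the optimal number of non-zero weights of a ReLU ResNet with blocks of depth $L\ge2$ and space-time error $\eps$ has the exact order
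\[
\eps^{-\frac d{2s}-\frac1{2\lfloor L/2\rfloor}}.
\]
If only the final state is prescribed and $d\ge4s$, the exact order is $\eps^{-d/(2s)}$ for every $L\ge2$. The dependence on the block depth is therefore caused by the intermediate states alone. The bounds contain no logarithmic factors, need no regularity in time and use no additional channels.
\end{abstract}

\section{Introduction}

The number of weights that a deep ReLU network needs in order to approximate a smooth function is well understood. For functions of $d$ variables with $s$ bounded derivatives and uniform error $\eps$ it has the order $\eps^{-d/(2s)}$ \citep[see][]{yarotsky,yz,lu,siegel}. This is the square root of what interpolation requires. The gain comes from the bit extraction technique of \citet{bmm}, in which one weight stores many bits and a long sequence of layers decodes them. The states of these layers are unconstrained, since only the output is compared with the target.

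The situation changes when the layers stand for the time variable of a differential equation. Space-time error estimates for networks that emulate Euler schemes were obtained by \citet{grohs}. \citet{mueller} showed that the hidden states of a ResNet can approximate the space-time solution
\begin{equation}\label{ode}
x_f(0,y)=y,\qquad \partial_tx_f(t,y)=f(t,x_f(t,y))
\end{equation}
uniformly in $t$ and in $y$ from a compact set. For Lipschitz continuous $f$ and a fixed cube of initial values, his construction uses $\Oh(\eps^{-1})$ blocks with $\Oh(\eps^{-d})$ weights each. The blocks have the fixed depth $\lceil\log_2((d+1)!)\rceil+2$.

We ask whether this inner depth matters. One might expect that it does not, because shallow blocks can be stacked to any total depth. However, a computation that is spread over several blocks has to pass through the hidden state, and this state must stay within $\eps$ of the solution. We determine the cost of this restriction up to constant factors.

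\subsection*{Residual networks and their trajectories}

ResNets were introduced by \citet{he} and related to ODEs by \citet{e}, \citet{haber} and \citet{chen}. Most of their approximation theory concerns the map from the input to the final state. Universality was proved by \citet{lin} for blocks with one neuron, by \citet{li} for flows and by \citet{teshima} for coupling layers. \citet{cheng} study the time that a controlled flow needs to reach a given map.

Apart from \citet{mueller}, the closest work is that of \citet{guo}. It treats $s\in\{1,2\}$ and right hand sides that are Lipschitz continuous in time. For $d\ge s$ it shows that the whole path of intermediate maps requires $\eps^{-d/s}$ bits up to logarithmic factors, just as the final map does. This bound is attained by a repeatedly called ReLU network of polylogarithmic depth. In terms of information the trajectory is thus no more expensive than its endpoint. We show that in terms of weights it is more expensive by a power of $\eps$, for every fixed block depth.

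\subsubsection*{Contributions}

We consider ResNets whose state has the dimension $d$ of the ODE and whose blocks have depth at most $L$, and we put $k=\lfloor L/2\rfloor$.
\begin{enumerate}
\item \emph{Space-time complexity}: For $d\ge3s$ the optimal number of non-zero weights has the order $\eps^{-d/(2s)-1/(2k)}$ (see Theorem~\ref{main}). For Lipschitz right hand sides and blocks with one hidden layer this is $\eps^{-(d+1)/2}$, the square root of the bound of \citet{mueller}. Every two further layers lower the exponent.
\item \emph{Complexity at final time}: For $d\ge4s$ the optimal order is $\eps^{-d/(2s)}$ for all $L\ge2$ (see Theorem~\ref{end}). Following the trajectory hence costs the factor $\eps^{-1/(2k)}$, whose exponent depends neither on $d$ nor on $s$.
\end{enumerate}

\section{Definitions and notation}

We fix positive integers $d$, $s$ and $L\ge2$ and set
\[
k\coloneqq\lfloor L/2\rfloor,\qquad \kappa\coloneqq\frac d{2s}+\frac1{2k}.
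\]
The constants $c,C>0$ and those implied by $\Oh$ depend only on $d$, $s$ and $L$. We write $\|\cdot\|$ for the maximum norm and $e_a$ for the unit vectors. Logarithms have base $2$, and products of maps act from right to left.

A \emph{ReLU network of depth} $L$ is a composition of $L$ affine maps, between which the function $t\mapsto\max\{0,t\}$ is applied to every component. It has $L-1$ hidden layers. Its \emph{weights} are the entries of its matrices and bias vectors, and its \emph{size} is the number of non-zero weights. We use the notion of a ResNet from \citet{mueller}.

\begin{definition}[Residual network]
Let $R_1,\dots,R_n\colon\R^d\to\R^d$ be ReLU networks, called \emph{blocks}, and let $t_i=i/n$. The associated \emph{ResNet} is the function $x^n\colon[0,1]\times\R^d\to\R^d$ that is affine in $t$ on each $[t_{i-1},t_i]$ and satisfies
\[
x^n(0,y)=y,\qquad x^n(t_i,y)=x^n(t_{i-1},y)+n^{-1}R_i(x^n(t_{i-1},y)).
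\]
Its \emph{size} is the sum of the sizes of its blocks, and its \emph{block depth} is the maximum of their depths.
\end{definition}

A block whose weights all vanish has size zero and only lets time pass. One may instead allow arbitrary partitions $0=t_0<\dots<t_n=1$ and charge every block at least one unit. The results and proofs below hold under either convention.

We denote by $\mathcal F^s$ the set of functions $f\colon[0,1]\times\R^d\to\R^d$ that are measurable in time and continuous in space, and whose weak spatial derivatives satisfy $\|\partial^\beta f(t,\cdot)\|_\infty\le1$ for all $t$ and $|\beta|\le s$. For such $f$, the integral form of \eqref{ode} has a unique solution $x_f$.

\section{Presentation of the main results}

\begin{theorem}[Space-time approximation with optimal complexity]\label{main}
Let $d\ge3s$ and let $\eps>0$ be sufficiently small.
\begin{enumerate}
\item \emph{Approximation:} For every $f\in\mathcal F^s$ there is a ResNet of block depth at most $L$ and size at most $C\eps^{-\kappa}$ such that
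\begin{equation}\label{track}
\|x^n(t,y)-x_f(t,y)\|\le\eps\quad\text{for all }t\in[0,1],\ y\in[0,1]^d.
\end{equation}
\item \emph{Optimality:} There is a time independent $f\in\mathcal F^s$ for which every ResNet of block depth at most $L$ that satisfies \eqref{track} has size at least $c\eps^{-\kappa}$.
\end{enumerate}
\end{theorem}

The lower bound places no restriction on the number of blocks, their widths or the magnitude of the weights. Since it holds for autonomous equations, the term $1/(2k)$ does not come from the time dependence of $f$. The second theorem shows that it comes from the constraint on the intermediate states.

\begin{theorem}[Approximation at final time]\label{end}
Let $d\ge4s$. If \eqref{track} is required only for $t=1$, then both parts of Theorem~\ref{main} hold with $d/(2s)$ in place of $\kappa$.
\end{theorem}

\subsection*{Outline of the proof}

For the lower bound we encode about $\eps^{-d/s}$ bits in right hand sides of magnitude $\Oh(\eps)$. Every trajectory of the ResNet is then confined to a cube of side $\Oh(\eps)$. A block of size $w$ has $\Oh(w^k)$ affine pieces on a line, a bound known from \citet{gknv}. We deduce that the logarithm of the number of its activation patterns on such a cube is $\Oh(w\eps^{1/k})$ on average. A typical trajectory of a ResNet of size $W$ therefore makes only $\Oh(W\eps^{1/k})$ binary decisions. The counting method of \citet{gj} then shows that the network can realise at most about $W\cdot W\eps^{1/k}$ bits.

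For the upper bound we run an Euler scheme for a strongly smoothed right hand side and correct the state at the end of dyadic time intervals. Short intervals need only a coarse spatial resolution. This is the principle of sparse grids \citep{bg}, which \citet{guo} also applies to flows. Every correction moves points by $\Oh(\eps)$, and we compute it by bit extraction inside the cells of a grid of mesh $\Oh(\eps)$. An operation that is carried out in all cells at once costs about $\eps^{-1/k}$ weights. With $P$ weights that store $\Lambda$ bits each, the cost is $P+\Lambda\eps^{-1/k}$. Under the constraint $P\Lambda=\eps^{-d/s}$ its minimum has the order $\eps^{-\kappa}$.

The main difficulty is that the computation succeeds only near the cell centres, and that there is no spare channel with which to repair it elsewhere. We therefore compute with homeomorphisms and remove the unwanted effects by commutators. An exact factorisation of translations then extends the result to the whole space. Here we borrow uncomputation from \citet{bennett}, multiplication by commutators from \citet{bc} and the use of the baker's map as a shift register from \citet{moore}. Localisation by commutators and fragmentation are classical tools for groups of homeomorphisms \citep[see][]{epstein}. Complete proofs are given in the appendix.

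\section{Discussion and further research}

We determined the optimal size of ResNets with blocks of fixed depth, both in space-time and at final time. For the final map, one hidden layer per block is as efficient as any fixed number. For the trajectory there is a strict hierarchy, in which the depths $2k$ and $2k+1$ are equivalent. As in other constructions by bit extraction, the weights need high precision and depend discontinuously on $f$. The results concern expressivity and make no statement about training.

Two questions remain open. The first concerns small values of $d/s$. The lower bound $c\eps^{-\kappa}$ holds whenever $d/s>1/k$, see \eqref{general}, but we match it only for $d\ge3s$. In particular we do not know the optimal order for planar Lipschitz flows. The second concerns vanishing blocks. On the uniform time grid our ResNets have $\Oh(\eps^{-1-\kappa})$ blocks, of which $\Oh(\eps^{-\kappa})$ are non-zero. If one insists on a uniform grid and also charges vanishing blocks, then our lower bound remains valid, but we do not know whether it is attained.

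\appendix

\section{Activation patterns on small cubes}

This section prepares the lower bound. We use two classical facts.
\begin{enumerate}
\item[(F1)] For affine functions $z_1,\dots,z_q$ on $\R^d$, the vector $(\mathbf 1[z_i(x)>0])_i$ takes at most $(q+1)^d$ values.
\item[(F2)] Any $q\ge1$ polynomials of degree at most $D\ge1$ in $w$ real variables attain at most $(CDq)^w$ sign vectors in $\{-,0,+\}^q$ \citep{warren,pr}.
\end{enumerate}

Let $R$ be a block of depth at most $L$ and size $w\ge1$. We may assume that no hidden neuron has both vanishing bias and vanishing incoming weights, since such neurons can be removed. Then there are at most $w$ hidden neurons. The \emph{architecture} of $R$ consists of its depth and the positions of its non-zero weights. We write $z_u(x)$ for the pre-activation of the hidden neuron $u$ and call $(\mathbf 1[z_u(x)>0])_u$ the \emph{pattern} at $x$.

Let an axis parallel cube be divided into $m^d$ congruent closed cubes $Q_p$. We denote by $\A_p$ the set of patterns that occur on $Q_p$, and we call the family $(\A_p)_p$ the \emph{catalogue} of $R$.

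\begin{lemma}[Few patterns on most cubes]\label{local}
We have $\sum_p\log|\A_p|\le Cw\,m^{d-1/k}$.
\end{lemma}
\begin{proof}
Consider the directed graph on the hidden neurons whose edges are the non-zero weights between them. Let $\Pi(u)=1+\sum_{u'\to u}\Pi(u')$ be the number of paths that end in $u$. A path with $q\le L-1$ neurons is determined by its first, third, fifth edge and so on, together with its last neuron if $q$ is odd. These are $\lceil q/2\rceil\le k$ choices, so
\[
\sum_u\Pi(u)\le Lw^k.
\]
The ReLU at most doubles the number of affine pieces on a line. By induction over the layers, $z_u$ therefore has at most $2^L\Pi(u)$ pieces on every line, and $\mathbf 1[z_u>0]$ changes at most that often along the line.

Call $u$ \emph{unstable} on $Q_p$ if $\mathbf 1[z_u>0]$ is not constant there. In this case choose, among $u$ and its ancestors, an unstable neuron $u'$ in the lowest possible layer. Then $z_{u'}$ is affine on $Q_p$. Hence $\mathbf 1[z_{u'}>0]$ differs at the two endpoints of some edge of $Q_p$. The edges of all cubes lie on $d(m+1)^{d-1}$ lines, and each belongs to at most $2^{d-1}$ cubes. Thus $u$ is unstable on at most $Cm^{d-1}\sum_{u'}\Pi(u')$ cubes, where $u'$ runs through $u$ and its ancestors. This sum is at most $L\Pi(u)$, since every path that ends in some $u'$ is an initial segment of a path that ends in $u$.

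If $b_p$ is the number of neurons that are unstable on $Q_p$, we obtain $\sum_pb_p\le Cm^{d-1}w^k$. Applying (F1) layer by layer gives $|\A_p|\le(1+b_p)^{dL}$. By Jensen's inequality,
\[
m^{-d}\sum_p\log|\A_p|\le dL\log(1+Cw^k/m)\le C(w^k/m)^{1/k}.\qedhere
\]
\end{proof}

The catalogue depends on the weights, so we also have to count catalogues.

\begin{lemma}[Number of catalogues]\label{catalogues}
The blocks with a given architecture of size $w$ have at most $(2wm)^{Cw}$ different catalogues.
\end{lemma}
\begin{proof}
We proceed layer by layer. Suppose that for all $p$ the set of patterns of the first $l$ hidden layers on $Q_p$ is fixed. By (F1), these sets contain at most $(w+1)^{dL}$ patterns altogether. Freeze the first $l$ layers according to one of them. The pre-activations of the first $l+1$ layers then become affine in $x$, with coefficients that are polynomials of degree at most $L$ in the weights.

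An extension of this pattern to layer $l+1$ occurs on $Q_p$ if and only if a system of strict and non-strict affine inequalities in $x$ is solvable. The system has one inequality for each neuron and $2d$ for the cube. By Helly's theorem it is solvable if and only if all subsystems of at most $d+1$ inequalities are. By Fourier--Motzkin elimination, the solvability of such a subsystem is determined by the signs of $\Oh(1)$ polynomials of degree $\Oh(1)$ in its coefficients.

Over all frozen patterns, extensions and cubes there are at most $(2wm)^C$ different subsystems. By (F2) there are at most $(2wm)^{Cw}$ possibilities for the sets of patterns of the first $l+1$ layers. Multiplying over the layers gives the claim.
\end{proof}

\section{Bit extraction with small displacements}\label{secB}

In this section $d\ge3$, the number $N\ge2$ is a power of two and $\nu\coloneqq N^{1/k}$. We work on a grid of mesh one, which will later be scaled to mesh $\Oh(\eps)$. The goal is Proposition~\ref{correction}.

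\subsection{Moves and words}

\begin{definition}[Moves]
Let $\psi\colon\R\to\R$ be continuous, piecewise affine and $N$-periodic. The map $x\mapsto x+\psi(x_b)v$ on $\R^d$ is a \emph{shear} if $v_b=0$. It is a \emph{stretch} if $v_b=1$ and $\id+\psi$ is strictly increasing. Shears and stretches are called \emph{moves}. They are homeomorphisms, and their inverses are moves.

The \emph{cost} of a move is the least $w$ such that, on every axis parallel cube of side $N$, both the move and its inverse have the form $\id+R$ with a block $R$ of depth at most $L$ and size at most $w$. A \emph{word} is a finite product of moves, and its cost is the sum of their costs. Its \emph{excursion} is the supremum, over all starting points, of the diameter of the set of states visited while the moves are applied.
\end{definition}

We write $x_a\leftarrow x_a+\psi(x_b)$ for the shear with $v=e_a$. If $\psi$ has $q$ breakpoints in a period of length $N$, one hidden layer shows that the move costs $\Oh(q+1)$. Moves with a short period are cheaper, by the sawtooth construction of \citet{telgarsky}. We call a move \emph{fixed} if $\psi$ is $1$-periodic and independent of $N$, and if the vertices of its graph are rational.

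\begin{lemma}[Periodic moves]\label{periodic}
A shear costs $\Oh(\nu)$ if $\psi$ has a period $p\ge1$, has $\Oh(1)$ breakpoints in this period and is even about some point. Fixed moves cost $\Oh(\nu)$.
\end{lemma}
\begin{proof}
Let $\psi$ be even about $0$, and put $q=\lceil\nu\rceil$ and $Z_i(t)=\dist(t,pq^i\Z)$. Then $\psi=\psi\circ Z_1\circ\dots\circ Z_{k-1}$. If we start from an interval of length $N\le q^k$, each of these $k$ factors has $\Oh(q)$ breakpoints on the interval on which it is evaluated. There it is a network of depth $2$ and size $\Oh(q)$. As $Z_i\ge0$, we can join these networks through single ReLU neurons. This gives depth $2k\le L$ and size $\Oh(q)$.

For a fixed move and for its inverse, $\psi$ is a linear combination of $\Oh(1)$ periodised hat functions on a uniform rational grid. Each of them is even about its peak, and we realise them in parallel.
\end{proof}

Conjugation by a translation changes the cost by at most a constant factor. Multiplying the function $\psi$ of a shear by a scalar does not increase it.

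\subsection{Computing inside the cells}

The \emph{cells} are the cubes $j+[-\frac12,\frac12]^d$ with $j\in\Z^d$, and we write their points as $x=j+\xi$. We set $U_\varrho\coloneqq\Z^d+[-\varrho,\varrho]^d$ and let $r$ be the largest power of two with $r\le2^{-14}/d$.

\begin{lemma}[Local dilation]\label{dilation}
For every $a$ there is a product $A_a$ of $\Oh(1)$ fixed moves that changes only $x_a$, doubles $\xi_a$ on $U_{16r}$ and is the identity outside of $U_{1/16}$.
\end{lemma}
\begin{proof}
Choose fixed stretches $\alpha$ and $\beta$ of the coordinate $x_a$ as follows. The map $\alpha$ doubles $\xi_a$ for $|\xi_a|\le16r$ and is the identity for $|\xi_a|\ge64r$. The map $\beta$ adds $128r$ for $|\xi_a|\le64r$ and is the identity for $|\xi_a|\ge256r$. Let $S$ be the product of the shears $x_a\leftarrow x_a+\psi(x_b)$ over $b\ne a$, where $\psi$ is $0$ for $|\xi_b|\le16r$, is $1/(2d)$ for $|\xi_b|\ge32r$ and is affine in between. Put $\tilde\beta=S\beta S^{-1}$ and $A_a=\alpha\tilde\beta\alpha^{-1}\tilde\beta^{-1}$.

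On a line parallel to $e_a$, the map $S$ is a translation by some $\Theta\in[0,\frac12]$. If $\Theta\ge320r$, then $\alpha$ and $\tilde\beta$ move disjoint subsets of the line, so $A_a$ is the identity on it. Otherwise $|\xi_b|<32r$ for all $b\ne a$, and all four factors are the identity for $|\xi_a|\ge576r$. Note that $576r\le1/16$. Finally, on $U_{16r}$ we have $\Theta=0$, and $\beta\alpha^{-1}\beta^{-1}$ moves only points with $\xi_a\in[64r,192r]$. Hence $A_a=\alpha$ there.
\end{proof}

The next lemma discards whatever a word does away from the cell centres.

\begin{lemma}[Localisation]\label{guard}
Let $T$ be a word with $Tx=x+g(x)e_a$ on $U_{1/8}$, where $|g|\le2r$ and $g(j+\xi)$ does not depend on $\xi_a$. Then
\[
\widehat T\coloneqq A_a^{-1}T^{-2}A_aT^2
\]
is the identity outside of $U_{1/8}$, moves every point by at most $C\|g\|_\infty$, and satisfies $\widehat T^{\pm1}x=x\pm g(x)e_a$ on $U_{6r}$.
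\end{lemma}
\begin{proof}
For $x\in U_{1/16}$ we have $T^2(x-2g(x)e_a)=x$, and hence $T^{-2}x=x-2g(x)e_a$. The map $T^{-2}A_aT^2$ is the identity outside of $T^{-2}(U_{1/16})\subseteq U_{1/8}$. Since $A_a$ preserves each cube of $U_{1/16}$ and changes only $\xi_a$, it follows that
\[
T^{-2}A_aT^2x=A_a\big(x+2g(x)e_a\big)-2g(x)e_a\quad\text{on }U_{1/8}.
\]
The first two claims follow, because $A_a$ is bi-Lipschitz. On $U_{8r}$ the right hand side replaces $\xi_a$ by $2(\xi_a+g)$, so $\widehat Tx=x+g(x)e_a$ there. This also gives the inverse on $U_{6r}$.
\end{proof}

Let $D_a$ be a fixed stretch of $x_a$ that doubles $\xi_a$ for $|\xi_a|\le1/8$ and fixes $\xi_a=\pm1/2$, and let $D=D_1\cdots D_d$. A \emph{cell word} is a product of factors $D_a^{\pm1}$ and $\widehat T^{\pm1}$, where each $T$ is as in Lemma~\ref{guard} and has excursion at most one. Every factor maps each cell onto itself and has bounded excursion. Therefore \emph{cell words have excursion $\Oh(1)$, regardless of their length}.

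\begin{definition}[Price]
A function $F\colon\Z^d\to[-1,1]$ has \emph{price} at most $K$ if for every $a$ there is a cell word $T$ of cost at most $K$ with
\begin{equation}\label{shift}
T(j+\xi)=j+\xi+rF(j)e_a\quad\text{on }U_{1/8}.
\end{equation}
\end{definition}

Suppose that $\theta=2^{-q}\le1/8$ and that a cell word $T$ adds $\theta rF(j)e_a$ on $U_\theta$. Then $D^qTD^{-q}$ satisfies \eqref{shift}, at an additional cost of $\Oh(q\nu)$. We call this \emph{zooming} from scale $\theta$. For example, we can localise the translation by $r^2e_a$ and zoom from scale $r$. This shows that the constant $1$ has price $\Oh(\nu)$.

For a power of two $B$ with $1\le B\le N$, we call the translates of $\{0,\dots,B-1\}^d$ by $B\Z^d$ the \emph{$B$-tiles}, and we put
\[
\lambda_B(i)\coloneqq B^{-1}\big((i\bmod B)-\tfrac{B-1}2\big)\quad\text{for }i\in\Z.
\]
In the rest of this section, functions on $\Z$ or $\Z^d$ are $N$-periodic in every variable.

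\begin{lemma}[Products and sums]\label{algebra}
\leavevmode
\begin{enumerate}
\item Let $F$ have price at most $K$, and let $\phi\colon\Z\to[-1,1]$ change its value at most $q$ times per period. Then $F(j)\phi(j_b)$ has price $\Oh(K+q+\nu\log N)$. For $\phi=\lambda_B$ the term $q$ can be omitted.
\item If $F_1,\dots,F_q$ have price at most $K$ and $\sum_i|\omega_i|\le1$, then $\sum_i\omega_iF_i$ has price $\Oh(q(K+\nu\log N))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $[t]$ denote the integer nearest to $t$. Put $\psi(t)=\int_0^t\phi([t'])\,\mathrm dt'$ on $[-\frac14,N-\frac34]$, and extend $\psi$ periodically by affine interpolation on the remaining gap. Then $|\psi|\le N$, there are $\Oh(q+1)$ breakpoints per period, and $\psi$ has slope $\phi(i)$ on $[i-\frac14,i+\frac14]$.

For $\phi=\lambda_B$ we use the integral on all of $\R$. We have $\lambda_B=B^{-1}\sum_{0\le p<\log B}2^{p-1}(2\delta_p-1)$, where $\delta_p$ is the $p$-th binary digit. So $\psi$ is a sum of $\log B$ triangle waves, and the associated shears cost $\Oh(\nu\log N)$ by Lemma~\ref{periodic}.

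Let $\theta=r/N$ and $a\ne b$. Let $S$ be the shear $x_a\leftarrow x_a+\theta\psi(x_b)$, and let $T$ satisfy \eqref{shift} in direction $e_b$. On $U_\theta$, the cell word $\widehat S^{-1}T^{-1}\widehat ST$ adds
\begin{equation}\label{commutator}
\theta\big(\psi(x_b+rF(j))-\psi(x_b)\big)e_a=\theta rF(j)\phi(j_b)e_a,
\end{equation}
because the states between its four factors lie in $U_{3r}$. Zooming gives the required word for $a\ne b$. For the direction $e_b$ we repeat the construction with $\phi=1$ and with $a$ and $b$ interchanged.

For the second part, we obtain words for $\omega_iF_i/16$ from the first part, compose them and zoom from scale $1/16$.
\end{proof}

Storing a real number must cost only $\Oh(1)$ weights. We achieve this by localising and zooming once for a whole table.

\begin{lemma}[Tables]\label{table}
If $F\colon\Z^d\to[0,1]$ is constant on the $B$-tiles, then it has price $\Oh((N/B)^d+\nu\log N)$.
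\end{lemma}
\begin{proof}
By symmetry it suffices to treat the direction $e_1$. Put $\mu=2^{-d-2}rN^{-d}$, and consider a tile $I_1\times\dots\times I_d$, taken modulo $N$, on which $F$ has the value $t$. Let $\psi_a$ be the function from the previous proof for the indicator function $\phi$ of $I_a$. Let $S_a$ be the shear $x_{a+1}\leftarrow x_{a+1}+(\mu/N)\psi_a(x_a)$, where $x_{d+1}$ means $x_1$. Let $T_0$ be the translation by $\mu te_1$, and put $T_a=S_a^{-1}T_{a-1}^{-1}S_aT_{a-1}$ for $a=1,\dots,d$.

The word $T_d$ consists of fewer than $2^{d+2}$ shears. Each of them costs $\Oh(1)$ and moves points by at most $\mu$. The product $T$ of these words over all $(N/B)^d$ tiles thus has excursion at most $r$. In particular, points of $U_{1/8}$ never leave $U_{1/4}$. For such points the computation \eqref{commutator} shows inductively that $T_a$ adds $\mu(\mu/N)^at\,e_{a+1}$ if $j_1\in I_1,\dots,j_a\in I_a$, and nothing otherwise.

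Hence $T$ adds $\theta rF(j)e_1$ on $U_{1/8}$, where $\theta=\mu^{d+1}N^{-d}/r$. We pass to $\widehat T$ and zoom from scale $\theta$, noting that $\log(1/\theta)=\Oh(\log N)$.
\end{proof}

\begin{lemma}[Bit extraction]\label{bits}
If $F\colon\Z^d\to\{0,1\}$ is constant on the $B$-tiles and $M=N/B$, then $F$ has price $\Oh(M^{d/2}\nu^{1/2}+\nu\log N)$.
\end{lemma}
\begin{proof}
We again treat the direction $e_1$. Let $G\in[1,M]$ be a power of two and $\Lambda=G^d$. Each $GB$-tile consists of $\Lambda$ many $B$-tiles, which we number by
\[
\iota(j)=1+\sum_{a=1}^dG^{a-1}\big(\lfloor j_a/B\rfloor\bmod G\big).
\]
Let $F_i(j)$ be the value of $F$ on tile number $i$ of the $GB$-tile that contains $j$. The function $\sum_iF_i(j)8^{-i}$ has price $\Oh((M/G)^d+\nu\log N)$ by Lemma~\ref{table}. The function $8^{-\iota(j)}$ is a product of $d$ univariate functions, so it has price $\Oh(M+\nu\log N)$ by Lemma~\ref{algebra}. Let $E$ be the product of their words in direction $e_2$. Near the centre of the cell $j$ it adds $r\sum_{i=1}^\Lambda z_i8^{-i}$ to $x_2$, where
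\[
z_i=F_i(j)+\mathbf 1[i=\iota(j)]\in\{0,1,2\}.
\]
The number of digits $z_i$ that equal $2$ is exactly $F(j)$. It remains to count them.

Put $\theta=8^{-\Lambda-2}r$. Choose $1$-periodic functions $\omega\colon\R\to[0,2r]$ and $\chi\colon\R\to[0,1]$, as in the definition of fixed moves, with
\[
\omega(t)=zr\quad\text{and}\quad\chi(t)=\mathbf 1[z=2]\qquad\text{whenever }|t-zr|\le r/3,\ z\in\{0,1,2\}.
\]
A \emph{round} consists of the following five steps in the listed order, where each shear $S$ is replaced by $\widehat S$:
\[
D_2^3;\qquad x_1\leftarrow x_1+\theta r\chi(x_2);\qquad x_3\leftarrow x_3+\omega(x_2);\qquad x_2\leftarrow x_2-\omega(x_3);\qquad D_3^{-3}.
\]
Start at $j+\xi\in U_\theta$ and apply $E$. We claim that after $l\le\Lambda$ rounds the first three local coordinates are
\[
\xi_1+\theta r\,\#\{i\le l:z_i=2\},\qquad 8^l\xi_2+r\sum_{i>l}z_i8^{l-i},\qquad 8^{-l}\xi_3+r\sum_{i\le l}z_i8^{i-l-1}.
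\]
The last two expressions have modulus at most $(\frac1{64}+\frac27)r<r/3$. Hence, after the first step of round $l+1$, the second coordinate is within $r/3$ of $rz_{l+1}$. The second step tests this digit. The third adds $rz_{l+1}$ to the third coordinate, which is then also within $r/3$ of $rz_{l+1}$. The fourth removes the digit from the second coordinate, and the fifth completes the induction. All states between the steps lie in $U_{3r}$, so Lemma~\ref{guard} applies.

After $\Lambda$ rounds we undo all steps in reverse order, except those that change $x_1$, and then we undo $E$. This restores $x_2$ and $x_3$, since on the states concerned these steps do not depend on $\xi_1$. The resulting cell word adds $\theta rF(j)e_1$ on $U_\theta$. After zooming, the total cost is
\begin{equation}\label{bitcost}
\Oh\big((M/G)^d+M+\nu\log N+G^d\nu\big).
\end{equation}
The claim follows if $G$ is the largest power of two with $G\le\max\{1,(M^d/\nu)^{1/(2d)}\}$.
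\end{proof}

\subsection{From the cell centres to the whole space}

Let $\tau_t$ be the translation of $\R$ by $t$. We factorise it so that each factor uses translations only near one coset of $\Z$.

\begin{lemma}[Factorisation of translations]\label{factor}
Let $\varrho>0$. There are real numbers $c_i,\zeta_i$ and increasing piecewise affine homeomorphisms $\alpha_1,\dots,\alpha_q$ of $\R$, with rational vertices and commuting with $\tau_1$, such that the following hold:
\begin{enumerate}
\item $\alpha_i$ fixes all points at distance more than $\varrho$ from $\zeta_i+\Z$.
\item Every product of the maps $\alpha_i^{\pm1}$ moves points by at most $\varrho$.
\item For all sufficiently small $|t|$ we have $\tau_t=(\tau_{c_qt}^{-1}\alpha_q\tau_{c_qt})\cdots(\tau_{c_1t}^{-1}\alpha_1\tau_{c_1t})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_1=[0,\frac14]+\Z$ and $E_2=[\frac12,\frac34]+\Z$. For $i,j\in\{0,1\}$ put
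\[
m_{ij}=1+\frac{i+j}4,\qquad \beta_{ij}(x)=\frac1{m_{ij}}\int_0^x(1+i\mathbf 1_{E_1}+j\mathbf 1_{E_2}),\qquad \phi^{ij}_t=\beta_{ij}^{-1}\tau_{t/m_{ij}}\beta_{ij}.
\]
Each $\beta_{ij}$ fixes the integers and commutes with $\tau_1$. The flow $\phi^{ij}$ moves points with speed $(1+i\mathbf 1_{E_1}+j\mathbf 1_{E_2})^{-1}\le1$. For $|t|<1/16$ we have
\[
\phi^{01}_{-t}\phi^{11}_t=\phi^{00}_{-t}\phi^{10}_t.
\]
Indeed, every point has distance at least $1/8$ from $E_1$ or from $E_2$, and it does not reach that set. In the first case the index $i$ is irrelevant and both sides fix the point. In the second case the index $j$ is irrelevant and both sides agree.

Thus $\phi^{10}_{-t}\phi^{00}_t\phi^{01}_{-t}\phi^{11}_t=\id$. The translations in this product add up to $(-\frac45+1-\frac45+\frac23)t=t/15$. Moving all of them to the left expresses $\tau_{-t/15}$ as a product of conjugates of the maps $\beta_{ij}^{\pm1}$ by translations proportional to $t$.

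We replace $t$ by $-15t$ and scale the line by $1/p$, where $p\ge1/\varrho$ is an integer. Each scaled map $\beta_{ij}^{\pm1}$ fixes $p^{-1}\Z$. It is therefore a product of $p$ maps, each of which acts on only one of the sets $[l/p,(l+1)/p]+\Z$. These are the $\alpha_i$. They preserve all intervals $[l/p,(l+1)/p]$, which gives the second property.
\end{proof}

We fix $\gamma\coloneqq1/(8dk)$, and for smooth functions $u$ on $\R^d$ we write
\[
\|u\|_H\coloneqq\max_{|\beta|\le1/\gamma}H^{|\beta|}\|\partial^\beta u\|_\infty.
\]

\begin{proposition}[Small corrections]\label{correction}
There is a constant $c_0\in(0,\frac12]$ with the following property. Let $0<H\le N$ and $1/H\le\eta\le c_0$. Let $u\colon\R^d\to\R^d$ be smooth and $N$-periodic in every variable, with $\|u\|_H\le c_0$. Then there is a word $T$ that satisfies the following:
\begin{enumerate}
\item \emph{Approximation:} We have $\|Tx-x-u(x)\|\le C\eta$ for all $x\in\R^d$.
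\item \emph{Complexity bounds:} The word has excursion $\Oh(1)$ and cost $\Oh(K)$, where
\begin{equation}\label{K}
K=\log(1/\eta)\Big((\eta^{-\gamma}N/H)^{d/2}\nu^{1/2}+\nu\log N\Big).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
For $b=0,\dots,d$ and $z\in\R^d$ put $r_b=2^{-b}r$ and
\[
V_b(z)=\{x:\dist(x_a-z_a,\Z)\le r_b\text{ for all }a>b\}.
\]
We prove the following claim by induction on $b$. Let $v\in\{\pm1\}^d$, and let $g$ be a smooth, $N$-periodic, real valued function for which $\delta\coloneqq\|g\|_H+\eta$ is smaller than a suitable constant. Then for every $z$ there is a word $T$ of excursion $\Oh(1)$ and cost $\Oh(K)$ with
\begin{equation}\label{claim}
Tx=x+\Oh(\delta)\ \text{ on }\R^d,\qquad T^{\pm1}x=x\pm g(x)v+\Oh(\eta)\ \text{ on }V_b(z).
\end{equation}
We will repeatedly use that $g$ varies by $\Oh(1/H)=\Oh(\eta)$ over bounded distances.

\emph{The case $b=0$.} After conjugation by a translation we may assume $z=0$. Let $B$ be the power of two with $\eta^\gamma H/2<B\le\eta^\gamma H$, so that $1\le B\le N$. Taylor expansion about the centre of each $B$-tile gives
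\[
g(j)=\sum_{|\beta|<1/\gamma}g_\beta(j)\prod_{a=1}^d\lambda_B(j_a)^{\beta_a}+\Oh\big((B/H)^{1/\gamma}\big)\quad\text{for }j\in\Z^d.
\]
The remainder is $\Oh(\eta)$. There are at most $\gamma^{-d}$ coefficients $g_\beta$. They are constant on the tiles and bounded by $\delta$, which we may assume to be at most $\omega\coloneqq r\gamma^d/2$. We expand the positive and the negative part of $g_\beta/\omega$ into $\lceil\log(1/\eta)\rceil$ binary digits. This yields
\[
g(j)=rF(j)+\Oh(\eta),
\]
where $F$ is a linear combination of $\Oh(\log(1/\eta))$ terms whose coefficients have absolute sum at most one. Each term is the product of a $\{0,1\}$-valued function that is constant on the tiles and of $\Oh(1)$ factors $\lambda_B(j_a)$. By Lemmas~\ref{bits} and~\ref{algebra}, the function $F$ has price $\Oh(K)$.

Let $T_a$ be its word in direction $e_a$, and put $T=\widehat T_d^{\,v_d}\cdots\widehat T_1^{\,v_1}$. By Lemma~\ref{guard}, this word moves all points by $\Oh(r\|F\|_\infty)=\Oh(\delta)$, and $T^{\pm1}$ adds $\pm rF(j)v$ on $U_r=V_0(0)$. This proves \eqref{claim}.

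\emph{The step from $b-1$ to $b$.} Replacing $(g,v)$ by $(-g,-v)$ if necessary, we assume $v_b=1$. We apply Lemma~\ref{factor} with $\varrho=r_b/5$ and lift maps of the line to $\R^d$ by
\[
\bar\alpha(x)=x+(\alpha(x_b)-x_b)v.
\]
The lift respects products. It turns $\tau_t$ into the translation by $tv$ and $\alpha_i$ into a fixed stretch. Let $z^{(i)}$ be $z$ with its $b$-th entry replaced by $\zeta_i$, and let $T_i$ be the word that the induction hypothesis provides for $c_ig$ and $z^{(i)}$. We define
\[
X_i=T_i^{-1}\bar\alpha_iT_i,\qquad T=X_q\cdots X_1.
\]
As $q=\Oh(1)$, the bounds on cost and excursion hold. We have $X_i^{\pm1}=\bar\alpha_i^{\pm1}+\Oh(\delta)$ everywhere, and the case $t=0$ of Lemma~\ref{factor} gives $\bar\alpha_q\cdots\bar\alpha_1=\id$. Since the $\bar\alpha_i$ are Lipschitz continuous, the first part of \eqref{claim} follows.

For small $\delta$, the maps $T_i^{\pm1}$ and the translations by $c_ig(x)v$ move points by at most $\varrho$. Moreover, the partial products $X_i\cdots X_1$ and $X_i^{-1}\cdots X_q^{-1}$ move points by at most $2\varrho$. Fix $x\in V_b(z)$ and let $Y_i$ be the translation by $c_ig(x)v$. We show that
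\begin{equation}\label{replace}
X_i^{\pm1}y=Y_i^{-1}\bar\alpha_i^{\pm1}Y_iy+\Oh(\eta)\quad\text{whenever }\|y-x\|\le2\varrho.
\end{equation}
If $\dist(y_b-\zeta_i,\Z)>2\varrho$, then $\bar\alpha_i$ fixes $T_iy$ and $Y_iy$, so both maps in \eqref{replace} fix $y$. Otherwise put $y'=\bar\alpha_i^{\pm1}T_iy$. This point is within $2\varrho$ of $y$. Since $r_b+4\varrho\le r_{b-1}$, both $y$ and $y'$ lie in $V_{b-1}(z^{(i)})$. The induction hypothesis gives $T_iy=Y_iy+\Oh(\eta)$ and $T_i^{-1}y'=Y_i^{-1}y'+\Oh(\eta)$, which proves \eqref{replace}.

We apply \eqref{replace} to the factors of $T^{\pm1}$ one after the other. By Lemma~\ref{factor} with $t=g(x)$, the product of the maps $Y_i^{-1}\bar\alpha_iY_i$ is the translation by $g(x)v$. This gives the second part of \eqref{claim}.

\emph{Conclusion.} We have $V_d(z)=\R^d$. Write $u=\sum_{i=1}^dg_iv^{(i)}$ in a fixed basis of vectors $v^{(i)}\in\{\pm1\}^d$, and compose the $d$ corresponding words.
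\end{proof}

\section{Error estimate for corrected Euler schemes}\label{secC}

Let $d\ge3s$ and $f\in\mathcal F^s$, and let $1/\eps$ be a large power of two. Solutions that start in $[0,1]^d$ stay in $[-1,2]^d$. After multiplication by a fixed smooth cutoff and periodic extension, we may therefore assume that $f$ is $8$-periodic in every spatial variable, with derivatives up to order $s$ bounded by $C$. We put
\[
\ell_1=\lfloor(1-\gamma)\log(1/\eps)\rfloor,\qquad h_\ell=\big(\eps2^{(1-\gamma)\ell}\big)^{1/s}\le1\quad\text{for }0\le\ell\le\ell_1.
\]
Fix a real Schwartz function whose Fourier transform is compactly supported and equals one near the origin. Let $f_\ell$ be the spatial convolution of $f$ with this function at scale $h_\ell$. Then $f_\ell(t,\cdot)$ is a trigonometric polynomial of degree $\Oh(1/h_\ell)$. The inequalities of Jackson and Bernstein give
\begin{equation}\label{jackson}
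\|f-f_\ell\|_\infty\le Ch_\ell^s,\qquad \|\partial^\beta\nabla f_\ell\|_\infty\le C_\beta h_\ell^{-|\beta|},\qquad \|\partial^\beta(f_\ell-f_{\ell+1})\|_\infty\le C_\beta h_\ell^{s-|\beta|}.
\end{equation}
We write $\Phi_{t,t'}$ and $\Phi^\ell_{t,t'}$ for the flows of $f$ and $f_\ell$ from time $t$ to time $t'$, and $\Phi_I$ and $\Phi_I^\ell$ for the flows across an interval $I$. By Gr\"onwall's inequality their Lipschitz constants are at most $e^{C|t-t'|}$. A dyadic interval has \emph{level} $\ell$ if its length is $2^{-\ell}$.

\begin{lemma}[Euler steps]\label{euler}
For $i=1,\dots,1/\eps$ there is a map $E_i\colon\R^d\to\R^d$ with $\|E_i-\Phi^{\ell_1}_{(i-1)\eps,i\eps}\|_\infty\le C\eps^2$. On $[-2,3]^d$ the maps $E_i-\id$ are blocks of depth $2$ and of total size $\Oh(\eps^{-3/2-1/(2k)})$.
\end{lemma}
\begin{proof}
Let $\bar f_i$ be the mean of $f_{\ell_1}$ over $[(i-1)\eps,i\eps]$. Then $\id+\eps\bar f_i$ is within $C\eps^2$ of the flow. As $h_{\ell_1}\ge\eps^{2\gamma}/2$, the degree of $\bar f_i$ is at most $\Omega=C\eps^{-2\gamma}$. So $\bar f_i$ is a sum of $\Oh(\Omega^d)$ sines and cosines of linear forms, with bounded coefficients.

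We replace the sine and the cosine by their piecewise affine interpolants of mesh $(\eps\Omega^{-d})^{1/2}$. This changes $\bar f_i$ by $\Oh(\eps)$ and defines $E_i$. On the cube each linear form ranges over an interval of length $\Oh(\Omega)$. One block therefore has size $\Oh(\Omega^{1+3d/2}\eps^{-1/2})=\Oh(\eps^{-1/2-(3d+2)\gamma})$, and $(3d+2)\gamma\le1/(2k)$.
\end{proof}

For an interval $I$ of level $\ell<\ell_1$ we define $u_I$ by $\Phi^\ell_I=(\id+u_I)\circ\Phi^{\ell+1}_I$. A \emph{scaled word} is a map $x\mapsto\sigma T(x/\sigma)$, where $T$ is a word for $N=8/\sigma$. Its moves are realised by blocks on any cube of side $8$, at the cost of $T$.

\begin{lemma}[Corrections]\label{levels}
There is a constant $\ell_0\ge1$ such that, for every dyadic interval $I$ of level $\ell\in[\ell_0,\ell_1)$, the function $u_I$ has Lipschitz constant $\Oh(2^{-\ell})$ and there is a scaled word $T_I$ of excursion $\Oh(\eps)$ with
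\[
\|T_I-\id-u_I\|_\infty\le C\eps2^{-(1+\gamma)\ell}.
\]
The total cost of these words is $\Oh(\eps^{-\kappa}+\eps^{-1-1/k})$.
\end{lemma}
\begin{proof}
Let $t'$ be the right endpoint of $I$. Differentiating $t\mapsto\Phi^\ell_{t,t'}\circ\Phi^{\ell+1}_{t',t}$ gives the formula of Alekseev and Gr\"obner,
\[
u_I=\int_I\Big(\nabla\Phi^\ell_{t,t'}\cdot(f_\ell-f_{\ell+1})(t,\cdot)\Big)\circ\Phi^{\ell+1}_{t',t}\,\mathrm dt.
\]
By \eqref{jackson}, all derivatives of positive order of the rescaled fields $h_\ell^{-1}f_\ell(t,h_\ell\,\cdot)$ and $h_\ell^{-1}f_{\ell+1}(t,h_\ell\,\cdot)$ are bounded uniformly in $\ell$ and $\eps$. The variational equations and Gr\"onwall's inequality show the same for their flows. Hence the derivatives of order $q\ge1$ of $\Phi^\ell$ and $\Phi^{\ell+1}$ are bounded by $C_qh_\ell^{1-q}$. The chain rule now yields
\[
\|\partial^\beta u_I\|_\infty\le C_\beta2^{-\ell}h_\ell^{s-|\beta|}=C_\beta\eps2^{-\gamma\ell}h_\ell^{-|\beta|}\quad\text{for all }\beta.
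\]
This includes the Lipschitz bound.

Let $\sigma$ be the power of two in $[C_0\eps2^{-\gamma\ell},2C_0\eps2^{-\gamma\ell})$, and put
\[
N=8/\sigma,\qquad H=h_\ell/\sigma,\qquad\eta=2C_02^{-\ell},\qquad u(x)=u_I(\sigma x)/\sigma.
\]
Then $H\le N$, $1/H\le\eta$ and $\|u\|_H\le C/C_0$. We choose first $C_0$ and then $\ell_0$ so large that Proposition~\ref{correction} applies. Scaling back gives error $\Oh(\sigma\eta)$ and excursion $\Oh(\sigma)$, as claimed.

It remains to add up the costs \eqref{K}. We have $\nu\le C\eps^{-1/k}2^{\gamma\ell}$ and $N/H=8/h_\ell$. Since $d\ge3s$, we also have $h_\ell^{-d/2}\le\eps^{-d/(2s)}2^{-3(1-\gamma)\ell/2}$. The $2^\ell$ intervals of level $\ell$ thus cost at most
\[
C\ell\Big(\eps^{-\kappa}\,2^{(-1+(d+4)\gamma)\ell/2}+\eps^{-1/k}\,2^{(1+\gamma)\ell}\log(1/\eps)\Big).
\]
The first terms sum to $\Oh(\eps^{-\kappa})$ because $(d+4)\gamma\le1/2$. The second terms sum to $\Oh(\eps^{-1-1/k})$ because $2^{(1+\gamma)\ell_1}\le\eps^{-1+\gamma^2}$.
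\end{proof}

We now arrange these maps in time. The $i$-th \emph{batch} consists of $E_i$, followed by the moves of all words $T_I$ whose interval $I$ ends at $i\eps$, with shorter intervals first. The \emph{corrected Euler scheme} applies the batches $1,\dots,1/\eps$ in this order.

\begin{proposition}[Error of the corrected scheme]\label{scheme}
Start the corrected Euler scheme at $y$. Every state visited during the $i$-th batch, including the first and the last, is within $C\eps$ of $x_f(t,y)$ for all $t\in[(i-1)\eps,i\eps]$.
\end{proposition}
\begin{proof}
For an interval $I$ of level $\ell_1$, let $\Psi_I$ be the product of the Euler steps inside $I$. For an interval $I$ of level $\ell\in[\ell_0,\ell_1)$, with left half $I'$ and right half $I''$, put $\Psi_I=T_I\Psi_{I''}\Psi_{I'}$. The scheme is the product of the maps $\Psi_I$ of level $\ell_0$.

Let $\Delta_\ell$ be the maximum of $\|\Psi_I-\Phi^\ell_I\|_\infty$ over the intervals of level $\ell$. Transporting the errors from Lemma~\ref{euler} along the flow gives $\Delta_{\ell_1}\le C\eps2^{-\ell_1}$. The same bound holds for initial segments of an interval of level $\ell_1$. Lemma~\ref{levels} gives
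\[
\Delta_\ell\le2(1+C2^{-\ell})\Delta_{\ell+1}+C\eps2^{-(1+\gamma)\ell}.
\]
Since $\prod_\ell(1+C2^{-\ell})$ and $\sum_\ell2^{-\gamma\ell}$ converge, we obtain $2^\ell\Delta_\ell\le C\eps$. Together with \eqref{jackson} and Gr\"onwall's inequality this shows
\begin{equation}\label{piece}
\|\Psi_I-\Phi_I\|_\infty\le\Delta_\ell+C2^{-\ell}h_\ell^s\le C\eps2^{-\gamma\ell}.
\end{equation}

Stop the scheme just before an Euler step or a word $T_I$. The part executed so far is a product of maps $\Psi_I$ over consecutive dyadic intervals, possibly followed by an initial segment of the Euler steps of an interval of level $\ell_1$. It involves at most $2^{\ell_0}$ intervals of level $\ell_0$ and at most two of every other level. We transport the errors \eqref{piece} along $\Phi$ and sum over the levels. This shows that the current state is within $C\eps$ of the solution at the time reached. The claim follows, because $E_i$ moves points by $\Oh(\eps)$, each $T_I$ has excursion $\Oh(\eps)$, and $f$ is bounded.
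\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Approximation.} It suffices to achieve the error $C\eps$ when $1/\eps$ is a large power of two. By Proposition~\ref{scheme}, the corrected Euler scheme keeps all initial values from $[0,1]^d$ inside $[-2,3]^d$. There each of its steps has the form $\id+R$ with a block $R$ of depth at most $L$. By Lemmas~\ref{euler} and~\ref{levels} the total size is
\begin{equation}\label{total}
\Oh\big(\eps^{-\kappa}+\eps^{-1-1/k}+\eps^{-3/2-1/(2k)}\big).
\end{equation}
This is $\Oh(\eps^{-\kappa})$, since $\kappa\ge\frac32+\frac1{2k}\ge1+\frac1k$. We pad the batches with vanishing blocks to a common length and multiply every block by the total number $n$ of blocks. In the resulting ResNet the $i$-th batch occupies the time interval $[(i-1)\eps,i\eps]$. Proposition~\ref{scheme} and the convexity of the norm give the error bound.

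\emph{Optimality.} Fix a smooth function $\varphi$ with values in $[0,1]$ and support in $(-\frac12,\frac12)^d$ that equals one on $[-\frac14,\frac14]^d$. Divide $[0,1]^d$ into $M^d$ congruent cubes with centres $y_J$, where $M=\lfloor c_1\eps^{-1/s}\rfloor$. For $\sigma\in\{0,1\}^{M^d}$ put
\[
f_\sigma(x)=3\eps\sum_J\sigma_J\,\varphi(M(x-y_J))\,e_1.
\]
We choose $c_1$ so small that $f_\sigma\in\mathcal F^s$ and $\eps M\le1/32$. Suppose that for every $\sigma$ some ResNet of block depth at most $L$ and size at most $W$ satisfies \eqref{track} for $f_\sigma$.

Consider the points $p\in8\eps\Z^d\cap[0,1]^d$ and the cubes $Q_p=p+[-4\eps,4\eps]^d$. There are $m^d$ of them, where $m$ has the order $1/\eps$. Since $\|f_\sigma\|_\infty\le3\eps$, condition \eqref{track} forces all states of the ResNet started at $p$ to lie in $Q_p$.

Let $\mathcal P_J$ be the set of those points $p$ with $\|p-y_J\|\le1/(8M)$. These sets are disjoint, and each has at least $(64\eps M)^{-d}$ elements. The flow moves $p\in\mathcal P_J$ by exactly $3\eps\sigma_Je_1$. Hence
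\begin{equation}\label{label}
\sigma_J=1\iff\big(x^n(1,p)-p\big)_1-\tfrac32\eps>0\qquad\text{for }p\in\mathcal P_J.
\end{equation}

We delete the vanishing blocks and absorb the step size into the weights. Then we sort the vectors $\sigma$ into classes according to the architectures and the catalogues of the remaining blocks. The position of a weight is given by a block, a layer, a row and a column, so there are at most $(2W)^{CW}$ sequences of architectures. By Lemma~\ref{catalogues} there are at most $(W/\eps)^{CW}$ classes.

Fix a class. Let $(\A_{i,p})_p$ be the catalogue of the $i$-th block and put $S(p)=\sum_i\log|\A_{i,p}|$. Let $p_J$ minimise $S$ on $\mathcal P_J$. By Lemma~\ref{local},
\[
\sum_JS(p_J)\le(64\eps M)^d\sum_pS(p)\le CM^dW\eps^{1/k}.
\]
So there is a set $\mathcal J$ of at least $M^d/2$ indices with $S(p_J)\le CW\eps^{1/k}$ for all $J\in\mathcal J$. The set $\mathcal J$ and the points $p_J$ depend only on the class.

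For $J\in\mathcal J$, the sequence of patterns along the trajectory of $p_J$ is one of the $2^{S(p_J)}$ elements of $\prod_i\A_{i,p_J}$. Freeze the neurons according to one such element. Then the at most $W$ pre-activations along the trajectory and the expression in \eqref{label} are polynomials of degree at most $LW$ in the weights. The signs of all these polynomials determine which element is the true sequence of patterns, and hence they determine $\sigma_J$. By (F2), the number of restrictions $\sigma|_{\mathcal J}$ that occur in the class is at most
\[
\big(CW\cdot M^d(W+1)\,2^{CW\eps^{1/k}}\big)^W.
\]
Each restriction has at most $2^{M^d/2}$ extensions. We sum over the classes, compare with the total number $2^{M^d}$ and take logarithms. This gives
\begin{equation}\label{count}
M^d\le CW\log(W/\eps)+CW^2\eps^{1/k}.
\end{equation}
Consequently, for all $d$ and $s$,
\begin{equation}\label{general}
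W\ge c\min\big\{\eps^{-\kappa},\ \eps^{-d/s}/\log(1/\eps)\big\}.
\end{equation}
If $d/s>1/k$, then $\kappa<d/s$, and the minimum is $\eps^{-\kappa}$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{end}]
\emph{Optimality.} The equivalence \eqref{label} uses only the final state. We repeat the count without catalogues and admit all of the at most $2^W$ sequences of patterns, as in \citet{gj}. This gives \eqref{count} without the factor $\eps^{1/k}$, so $W\ge c\eps^{-d/(2s)}$.

\emph{Approximation.} It suffices to treat $L=2$, where $\nu=N$. We keep the final map of the corrected Euler scheme on $[0,1]^d$. We only give a cheaper realisation of the maps $\widehat T_a^{\pm1}$ from the case $b=0$ of Proposition~\ref{correction}, now with no bound on the excursion. The scheme applies these maps at points of $[-2,3]^d$. In the coordinates of Appendix~\ref{secB}, this set lies in a cube $\mathcal Q$ that consists of $N^d$ cells. We label them by $j\in\{0,\dots,N-1\}^d$.

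First we truncate all moves inside $\widehat T_a$ by continuing each $\psi$ with constant values outside of the projection of $\mathcal Q$. The truncated moves are homeomorphisms. They and their inverses are realised on all of $\R^d$ by blocks of depth $2$, with the same cost bounds. The proof of Lemma~\ref{dilation} shows that the truncated $A_a$ is unchanged on $\mathcal Q$ and is the identity elsewhere. The proof of Lemma~\ref{guard} then shows that $\widehat T_a$ is unchanged on $\mathcal Q$ as long as $T_a$ is a homeomorphism that satisfies \eqref{shift} on $U_{1/8}\cap\mathcal Q$. The computations in Lemmas~\ref{algebra}--\ref{bits} follow points only within their own cell. So it suffices to replace the word from Lemma~\ref{bits} by a homeomorphism that agrees with it on $U_{1/8}\cap\mathcal Q$.

In \eqref{bitcost}, the term $G^d\nu$ comes from the zoom and from the rounds. For the zoom we replace $D^{-q}$ by $d$ truncated stretches of slope $\theta$ on $|\xi_a|\le1/4$ that fix the centres and walls of the cells, and we replace $D^q$ by their inverses. This costs $\Oh(N)$. Before the rounds we apply the four shears
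\begin{align*}
x_1&\leftarrow x_1+N[x_2], & x_2&\leftarrow x_2-\lfloor[x_1]/N\rfloor,\\
x_1&\leftarrow x_1+N^2[x_3], & x_3&\leftarrow x_3-\lfloor[x_1]/N^2\rfloor,
\end{align*}
row by row, and we invert them once the rounds have been undone. On the relevant range each of these step functions takes $N$ values, and it is needed only within $1/4$ of the integers. Continuous versions of them therefore cost $\Oh(N)$.

These shears preserve $\xi$ and carry the relevant points to cells with $j_2=j_3=0$. There the rounds need neither periodicity nor localisation. We use the linear maps $x_2\mapsto8x_2$ and $x_3\mapsto x_3/8$ and shears with $\Oh(1)$ breakpoints, so that a round costs $\Oh(1)$. The bound \eqref{bitcost} becomes $\Oh((M/G)^d+N\log N+G^d)$. For $G$ of order $M^{1/2}$ this is $\Oh(M^{d/2}+N\log N)$.

The factor $\nu^{1/2}$ thus disappears from \eqref{K}, and \eqref{total} with $k=1$ turns into $\Oh(\eps^{-d/(2s)}+\eps^{-2})$. For $d\ge4s$ this is $\Oh(\eps^{-d/(2s)})$.
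\end{proof}

\end{document}
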